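# Minimax Functional Principal Component Analysis for Hölder Distribution-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the leading principal component of a distribution-valued process can be recovered when each of $n$ subjects is seen at $N$ independent uniform times and each visit provides $m$ draws from the current distribution. No rank or Gaussian structure is imposed. The distributions have densities bounded above and below on a compact interval. The process is Hölder of known order $\alpha\in(0,1]$ in a fourth-moment Wasserstein sense, and the leading eigenvalue is separated. For the leading eigenfunction of the Wasserstein auto-covariance we obtain the minimax risk up to constant factors, including all logarithms, for every $n\ge3$, $N\ge4$ and $m\ge1$. As $n\to\infty$, uniformly consistent estimation is possible exactly when $Nm\to\infty$. For fixed $N$ and $m$ the risk settles at order $(Nm)^{-2}$. For Lipschitz processes observed through a single draw per visit, the root-$n$ rate is attainable exactly when $N\gtrsim n^{3/4}/\log n$. The main tool is an estimator that combines neighboring visits through two nested polynomial approximations of the sign function.

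## 1 Introduction

Functional principal component analysis summarizes a sample of random trajectories by a few modes of variation in time. For real-valued trajectories, its dependence on the numbers of subjects and visits has been studied in depth (Yao et al., 2005; Hall et al., 2006). Recent minimax results cover components of growing index (Yan and Yao, 2026) and manifold-valued curves (Chang and Hu, 2026). When the value of a trajectory is a probability distribution, modes of variation can be defined through the Wasserstein auto-covariance (Petersen and Müller, 2019; Dubey and Müller, 2020). A third sample size then appears, because each distribution is known only through the data it generates.

Zhou and Müller (2023) studied this setting with $n$ subjects, $N$ visits per subject and $m$ draws per visit. They center the process by optimal transport and assume that each centered trajectory is a scalar process acting on one random transport. Each distribution is first estimated from its own visit. In their bounds this step becomes negligible when $m$ grows faster than $n^{3/2}$ or $n^2$, depending on the assumptions, however large $N$ is. This leaves open what can be learned without the single-transport structure, how many draws are needed, and whether visits can replace draws.

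Sharp answers are available when there is no time index. Peng et al. (2026) showed that the Wasserstein barycenter is not identified from boundedly many draws per distribution. Bourarach et al. (2026) found the minimax rates in $(n,m)$ for the barycenter and for the covariance between quantile levels. With a time index, the preprint *Replication design* (2026) compares replication within visits with separately timed visits, for polynomial features of fixed degree. The Wasserstein covariance is not a polynomial functional of any degree, and we know of no earlier minimax theory for its temporal eigenfunctions in $(n,N,m)$.

We provide such a theory for Hölder processes with densities bounded above and below, observed at $N\ge4$ uniform random times, under an eigengap condition. The minimax risk for the leading eigenfunction is of order
$$
n^{-1/2}+\epsilon+1/m_* .
$$
Here $\epsilon$ is the cost of smoothing in time and $m_*$ is an effective number of draws. Both are explicit. When $N$ and $m$ are positive powers of $n$,
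$$
m_*\asymp
\begin{cases}
m\log n, & m\gg N^{2\alpha},\\
m(\log n)^2/\log\log n, & m\asymp N^{2\alpha},\\
(Nm\log n)^{2\alpha/(2\alpha+1)}, & m\ll N^{2\alpha}.
\end{cases}\tag{1}
$$
In the first phase visits can be processed separately. In the third, $m_*$ depends on $N$ and $m$ only through their product. On the boundary, the optimal rate is attained by using the rare time windows in which a subject has unusually many visits.

Several ingredients are borrowed. Unbiased estimation of polynomial approximations and its dual, moment matching, come from Lepski et al. (1999) and Cai and Low (2011); see also Jiao et al. (2015), Wu and Yang (2016) and, for binomial mixtures, Vinayak et al. (2019). Using a pilot estimate to confine the polynomial to the nonsmooth region also comes from this literature. For single visits we use the Legendre estimator of Bourarach et al. (2026), whose coefficients are the L-moments of Hosking (1990). Hyperbolic truncation of covariance expansions appears, for example, in Chang and Hu (2026). Our main contributions are the estimator that pools non-identically distributed visits and the matching bounds in all three sample sizes.

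Section 2 defines the target, Section 3 constructs the estimators, and Section 4 states the results. The proofs are in the Supplement, which follows Section 5.

## 2 From transport processes to distribution functions

Let $X(t)$, $t\in[0,1]$, be a jointly measurable process whose values are probability measures on $[0,1]$ with positive densities. Write $F(t,\cdot)$ and $Q(t,\cdot)$ for its distribution and quantile functions. The Wasserstein distance $d_{W,p}$ is the $L^p$ distance between quantile functions. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, so the norm of a kernel is the Hilbert–Schmidt norm of its operator.

The Fréchet mean at time $t$ has quantile function $Q_\oplus(t)=\mathbb EQ(t)$. The optimal transport $T(t)$ from this mean to $X(t)$ satisfies $\{T(t)-\mathrm{id}\}\circ Q_\oplus(t)=Q(t)-Q_\oplus(t)$. The auto-covariance of the transport process is therefore
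$$
C(s,t)=\mathbb E\langle Q(s)-Q_\oplus(s),Q(t)-Q_\oplus(t)\rangle=\sum_{k\ge1}\lambda_k\phi_k(s)\phi_k(t),\qquad\lambda_1\ge\lambda_2\ge\dots\ge0 .
$$
It coincides with the metric auto-covariance of Dubey and Müller (2020), and so is determined by $d_{W,2}$ alone. Among orthonormal systems in time, the $\phi_k$ give the best truncated expansions of the centered process in mean square (Chen et al., 2017).

Suppose that the Fréchet mean is constant in time and $T(t)=\mathrm{id}+U(t)(T_0-\mathrm{id})$, with $U$ independent of $T_0$. Then $C(s,t)$ is a multiple of $\mathbb EU(s)U(t)$. The model of Zhou and Müller (2023) has this form for $U\ge0$ and uses $T_0^{-1}$ for $U<0$. Thus $C$ is a model-free analogue of their target, although the two are not identical.

The following identity eliminates both the quantile functions and the Fréchet mean.

**Proposition 1.** *If $X'$ is an independent copy of $X$, with distribution functions $F'$, then*
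$$
C(s,t)=\frac12\,\mathbb E\iint\big\{|F(s,x)-F'(t,y)|-|F(s,x)-F(t,y)|\big\}\,dx\,dy .
$$

Distribution functions can be estimated without bias from one draw. The remaining nonlinearity is the sign of $F(s,x)-F(t,y)$, which records whether $y$ lies below or above the image of $x$ under the optimal transport from $X(s)$ to $X(t)$.

## 3 Estimating the covariance of transport processes

### 3.1 Sampling model

Let $X_1,\dots,X_n$ be independent copies of $X$. The visit times $t_{il}$, $l\le N$, are independent, uniform on $[0,1]$ and independent of the processes. Given the processes and times, the draws $x_{ilb}$, $b\le m$, are independent with law $X_i(t_{il})$. Only times and draws are observed. We assume $n\ge3$, $N\ge4$ and $m\ge1$.

Let $\alpha\in(0,1]$ be the Hölder exponent of Section 4.1 and put $L=\log n$. Define
$$
z=\Big(\frac{mL^{2\alpha+2}}{N^{2\alpha}}\Big)^{\frac1{2\alpha+1}},\qquad
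K=\min\Big[N,\max\Big\{1,\frac{L}{\log(1+z)}\Big\}\Big],\qquad
m_*=mK\min(mK,L).\tag{2}
$$
The quantity $K$ is the number of visits that can usefully be pooled. For smoothing in time, define
$$
M=\begin{cases}
N\min(m,N^{2\alpha}),&\alpha<1/2,\\
N^2\log\{1+\min(m/N,n)\},&\alpha=1/2,\\
\min\{Nm,\ N^2m^{1-1/(2\alpha)},\ N^{2\alpha+1}n^{\alpha-1/2}\},&\alpha>1/2,
\end{cases}
$$
and
$$
\epsilon=(nM)^{-\frac{\alpha}{2\alpha+1}}+\mathbf 1(\alpha=1)\Big(\frac{L}{nN^2}\Big)^{1/2},\qquad
R=n^{-1/2}+\epsilon+\frac1{m_*}.\tag{3}
$$

Write $\omega=m_*^{1/2}$, and let $J\ge0$ be the smallest integer with $2^{-\alpha J}\le R$. Fix a small $\eta\in(0,1/10]$ depending only on $\alpha$. Arrange the subjects in $\lfloor n/2\rfloor$ disjoint pairs. For a generic pair $(X,X')$, the symbol $\mathbb E_X$ denotes expectation given both trajectories. Visits are always divided into groups by their indices, without reference to their times.

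### 3.2 Smoothing in time

Let $P_j$ average over dyadic intervals of length $2^{-j}$. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$, with kernels $D_j(s,t)$.

For $j\ge1$, let $\rho_j(t,t')$ be the length of the smallest dyadic interval that contains $t,t'$ and has length at least $2^{1-j}$. Let $r_j$ be the smallest power of two that is at least $\max(2^{1-j},1/N)$. Set
$$
g(r)=\min(m,r^{-2\alpha}),\qquad w_j(t,t')=A_j^{-1}g\{\rho_j(t,t')\}\mathbf 1\{\rho_j(t,t')\le r_j\},
$$
where the constant $A_j$ makes $\int w_j(t,t')dt'=1$.

Let $V(t)$ be an $L^2$-valued feature of $X(t)$, with an estimate $\hat V_l$ from visit $l$. Given two disjoint groups $\mathcal A,\mathcal B$ of $N'\asymp N$ visits each, let $\hat D_0V$ be the average of $\hat V_l$ over $\mathcal A$, and let
$$
\hat D_jV(s)=\frac1{N'^2}\sum_{l\in\mathcal A}\sum_{l'\in\mathcal B}D_j(s,t_l)\,w_j(t_l,t_{l'})\,(\hat V_l-\hat V_{l'}),\qquad j\ge1.\tag{4}
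$$
The weights favor close pairs of visits, whose differences have small variance.

### 3.3 Estimator for separately processed visits

This estimator is used when $K<1/\eta$. Let $e_r$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_p$ project onto degrees at most $p$. Take
$$
p=\lfloor\eta\{m\min(m,L)\}^{1/2}\rfloor,\qquad Y(t)=\Pi_pQ(t).
$$
Let $x_{l(b)}$ be the ordered draws at visit $l$, and let $U_{(b)}$ be the order statistics of $m$ uniform variables. Following Bourarach et al. (2026), put
$$
\hat Y_l=\sum_{r=0}^p\frac1{\beta_r}\Big\{\frac1m\sum_{b=1}^mx_{l(b)}\,\mathbb Ee_r(U_{(b)})\Big\}e_r,\qquad\beta_r=\prod_{a=1}^r\frac{m-a}{m+a}.
$$

Form four groups of $\lfloor N/4\rfloor$ visits per subject. Compute (4) from the first two groups and again from the last two, writing $\hat D_j$ and $\tilde D_j$ respectively. The estimator $\hat C$ is the average over pairs of subjects of
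$$
\frac12\sum_{j+q\le J}\big\langle\hat D_jY(s)-\hat D_jY'(s),\ \tilde D_qY(t)-\tilde D_qY'(t)\big\rangle,
$$
symmetrized in $(s,t)$.

### 3.4 Estimator for pooled visits

This estimator is used when $K\ge1/\eta$. For odd $d$, define the polynomial of degree $4d-3$
$$
H_d(u)=\frac{\int_0^u\psi_d}{\int_0^1\psi_d},\qquad\psi_d(u)=u^{-4}\sin^4\{d\arcsin(u/2)\}.
$$
It approximates $\operatorname{sign}(u)$ outside a neighborhood of zero of width about $1/d$. For $q\ge4d-3$, define $\hat H_d(Z_1,\dots,Z_q)$ by replacing each power $u^r$ in $H_d$ with the average of all products of $r$ of the $Z$'s with distinct indices.

Let $\operatorname{odd}(y)$ be the largest odd integer not exceeding $\max(1,y/4)$, and put
$$
K'=\lceil\eta K\rceil,\qquad
d_1=\operatorname{odd}\Big(\min\big\{m,\sqrt{m\max(1,L/K)}\big\}\Big),\qquad
d_2=\operatorname{odd}\Big(\eta\min\big\{K,\sqrt{KL}\big\}\Big).
$$
Then $4d_1-3\le m$, $4d_2-3\le K'$ and $d_1d_2\ge\eta\omega/144$.

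Let $h$ be the largest power of two not exceeding $\omega^{-1/\alpha}/2$, and call the dyadic intervals of length $h$ *cells*. Form five groups of $N'=\lfloor N/5\rfloor$ visits per subject. For $X^\circ\in\{X,X'\}$ we estimate
$$
\Gamma(s,t)=\iint|a|\,dx\,dy,\qquad a=F(s,x)-F^\circ(t,y),
$$
in three steps.

1. *Magnitude.* From groups 1 and 2, apply (4) to the empirical distribution functions and put $\hat a=\sum_{j\le J}\{\hat D_jF(s,x)-\hat D_jF^\circ(t,y)\}$.

2. *Pilot.* From group 3, estimate $F(s,\cdot)$ by averaging the empirical distribution functions of the $\lceil N'h\rceil$ visits nearest to $s$. Estimate $F^\circ(t,\cdot)$ in the same way. Call the difference $\check a$, and put $\check S=\operatorname{sign}\check a$.

3. *Sign.* Let $\mathcal E$ be the event that the cell of $s$ contains at least $K'$ visits from group 4 of $X$, and the cell of $t$ contains at least $K'$ visits from group 5 of $X^\circ$. Its probability is $\pi_0^2$, where $\pi_0=\mathbb P\{\mathrm{Bin}(N',h)\ge K'\}$. On $\mathcal E$, match the first $K'$ such visits in index order. With $x_{lb},x^\circ_{lb}$ the draws in the $l$th match, put
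$$
Z_{lb}=\mathbf 1(x_{lb}\le x)-\mathbf 1(x^\circ_{lb}\le y),\qquad
Z_l=\hat H_{d_1}(Z_{l1},\dots,Z_{lm}),\qquad
\tilde S=\hat H_{d_2}(Z_1,\dots,Z_{K'}).
$$

Let $\Delta=\omega^{-1/2}$ if $m_*\ge n^{\alpha/10}$, and $\Delta=\infty$ otherwise. Set
$$
\hat S=\check S+\mathbf 1(|\check a|\le\Delta)\,\frac{\mathbf 1_{\mathcal E}}{\pi_0^2}\,(\tilde S-\check S),\qquad
\hat\Gamma_{X,X^\circ}(s,t)=\iint\hat a\,\hat S\,dx\,dy .\tag{5}
$$
The estimator $\hat C$ is the symmetrized average over pairs of $(\hat\Gamma_{X,X'}-\hat\Gamma_{X,X})/2$.

We use two polynomials because the pooled draws are not an i.i.d. sample. Draws are i.i.d. within a visit given its time, and whole visits are i.i.d. within a cell given the trajectory. Each polynomial is therefore estimated without bias at its own level, and the two resolutions multiply.

For either estimator, $\hat\phi_k$ is a unit eigenfunction for the $k$th largest eigenvalue of $\hat C$, and $\hat\lambda_k$ is that eigenvalue clipped to $[0,1]$.

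## 4 Theoretical results

### 4.1 General assumptions

**Assumption 1.** Almost surely, every $X(t)$ has a density with values in $[1/B,B]$.

**Assumption 2.** For all $s,t$, $\ \mathbb E\,d_{W,4}^4\{X(s),X(t)\}\le B^4|s-t|^{4\alpha}$.

**Assumption 3.** $\inf_{j\ne k}|\lambda_j-\lambda_k|\ge\gamma>0$.

Let $\mathcal P_k$ be the class of laws of $X$ satisfying these assumptions. The densities need not be continuous, and the Fréchet mean is unknown and may vary in time. Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,B,\gamma$, but not on $n,N,m$. The loss is $\operatorname{dist}(\hat\phi,\phi)=\min_\pm\|\hat\phi\pm\phi\|$. All results refer to the sampling model of Section 3.1.

### 4.2 Minimax rates

**Theorem 1.** *For all $n\ge3$, $N\ge4$, $m\ge1$ and $k\ge1$, the estimators of Section 3 satisfy*
$$
\sup_{\mathcal P_k}\mathbb E\big\{\operatorname{dist}(\hat\phi_k,\phi_k)+|\hat\lambda_k-\lambda_k|\big\}\lesssim R .
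$$
*If $K\ge1/\eta$, then also $\mathbb E\|\hat C-C\|^2\lesssim R^2$ under Assumptions 1 and 2 alone.*

The rate cannot be improved for the leading eigenfunction.

**Theorem 2.** *Let $B\ge2$ and $0<\gamma\le10^{-4}$. For all $n\ge3$, $N\ge4$ and $m\ge1$,*
$$
\mathcal R(n,N,m):=\inf_{\hat\phi}\sup_{\mathcal P_1}\mathbb E\operatorname{dist}(\hat\phi,\phi_1)\asymp n^{-1/2}+\epsilon+\frac1{m_*},
$$
*where the infimum is over all estimators.*

The remaining statements assume the conditions of Theorem 2.

**Corollary 1.** *As $n\to\infty$, $\mathcal R\to0$ if and only if $Nm\to\infty$. For each $(N,m)$ and all sufficiently large $n$, $\mathcal R\asymp(Nm)^{-2}$.*

Thus a large enough study resolves the eigenfunctions as if the draws of a subject could all be combined, although they come from different distributions. The next result shows that pairs of visits cannot achieve this.

**Proposition 2.** *For every $q\ge1$ there are two laws in $\mathcal P_1$ that give the same joint distribution to the data from any $q$ prespecified visits of a subject, and whose leading eigenfunctions are at distance $\gtrsim(qm)^{-2}$.*

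Take $q=2$. Every raw covariance computed from a pair of visits has the same expectation under both laws, whichever distribution estimator is used. For bounded $m$, smoothing such raw covariances therefore leaves a bias that does not vanish as $n$ and $N$ grow.

**Corollary 2.** *Let $\alpha=1$.*

*(a) If $N$ is bounded, then, with constants depending on the bound,*
$$
\mathcal R\asymp\Big(\frac{\log n}n\Big)^{1/2}+(n\sqrt m)^{-1/3}+\frac1{m\min(m,\log n)} .
$$

*(b) If $m=1$ and $N\ge(\log n)^2$, then $\mathcal R\asymp n^{-1/2}+(N\log n)^{-2/3}$. With $m=1$, the root-$n$ rate holds if and only if $N\gtrsim n^{3/4}/\log n$.*

*(c) If $N\asymp n^a$ and $m\asymp n^b$ with fixed $a,b>0$, the root-$n$ rate holds if and only if*
$$
4a+b\ge1\qquad\text{and}\qquad\big(b\ge1/2\ \text{ or }\ a+b\ge3/4\big).
$$

For example, $N\asymp n^{1/8}$ visits with $m\asymp n^{1/2}$ draws each give the same rate as complete observation of the trajectories.

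## 5 Concluding remarks

Within the class studied here, principal components of a distribution-valued process can be estimated without a single-transport model and without estimating any distribution consistently from its own visit. Formulas (2) and (3) give the trade-off between subjects, visits and draws, up to constants.

The estimators use the value of $\alpha$ and were designed to establish rates; we have not studied their numerical performance. The lower bound concerns the leading eigenfunction, and we do not claim that the eigenvalue bound is optimal. Designs with two or three visits are not covered. Smooth densities, or structural assumptions such as those of Zhou and Müller (2023), may permit faster rates.

## Supplement: Proofs

Constants in exponents of the form $n^{O(\eta)}$ depend only on $\alpha$. Other constants may also depend on $\eta$ unless stated otherwise. Note that $M\ge1$, $R\lesssim1$ and $J\lesssim L$.

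### S.1 Auxiliary results

**Proof of Proposition 1.** Since $Q(s,u)=\int\mathbf 1\{F(s,x)<u\}dx$,
$$
\langle Q(s),Q^\circ(t)\rangle=\iint\big[1-\max\{F(s,x),F^\circ(t,y)\}\big]dx\,dy .
$$
Use $\max(u,v)=(u+v+|u-v|)/2$ in $C(s,t)=\mathbb E\langle Q(s),Q(t)\rangle-\mathbb E\langle Q(s),Q'(t)\rangle$. The linear terms cancel. ∎

**Lemma S.1.** *Let $\nu=N\omega^{-1/\alpha}$ and $\ell=\log(1+L/\nu)$. If $K>1$, then $K\ell\lesssim L$ and $K\lesssim L+\nu$, with constants depending only on $\alpha$. If $K<N$, then $K\ell\ge L$.*

*Proof.* Put $\ell_0=\log(1+z)$. By (2),
$$
(L/\nu)^{2\alpha}=z^{2\alpha+1}(K/L)\min(1,mK/L).
$$
If $K>1$, then $K/L\le1/\ell_0\le(1+z)/z$. Hence $L/\nu\le z(1+z)^{1/(2\alpha)}$, so $\ell\le\{1+1/(2\alpha)\}\ell_0$ and $K\ell\lesssim L$. The inequality $\ell\ge L/(L+\nu)$ gives the second claim.

If $K<N$, then $K/L\ge1/\ell_0$. Since $\max(\ell_0,\ell_0^2)\le z$, we get $L/\nu\ge z$. Thus $K\ell\ge K\ell_0\ge L$. ∎

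Define
$$
I(u)=N^2\int_0^{1/N}g(r\vee u)\,dr\quad(u\le1/N),\qquad I(u)=I(1/N)\quad(u>1/N).
$$
Then $N\le I\le Nm$. Put
$$
h_*=(nM)^{-1/(2\alpha+1)},\qquad v_j=2^j/I(2^{-j}),\qquad\sigma_j^2=2^{-2\alpha j}+v_j .
$$

**Lemma S.2.**

*(a) $I(u)\le I(u/y)\le3y^\alpha I(u)$ for $y\ge1$, and $I(h_*)\asymp M$.*

*(b) $\sigma_j^2\lesssim2^j$ and $\sum_{j\le J}\sigma_j\lesssim\sqrt nR+L/N$. For $q\le J$,*
$$
\sigma_q^2\sum_{j\le J-q}\sigma_j^2\lesssim2^{\alpha q}nR^2 .
$$

*Proof.* (a) The function $I$ is nonincreasing, so it suffices to consider $u\le1/N$. By Jensen's inequality,
$$
I(u/y)-I(u)\le N^2u\,g(u)\int_0^1(r\vee y^{-1})^{-2\alpha}dr\le(2y)^\alpha I(u).
$$
Write $\bar u=u\wedge N^{-1}$ and $M_0=\min\{Nm,N^2m^{1-1/(2\alpha)}\}$. Integration gives
$$
I(u)\asymp\begin{cases}
N\min(m,N^{2\alpha}),&\alpha<1/2,\\
N^2\log\{1+\min(m,1/\bar u)/N\},&\alpha=1/2,\\
\min(M_0,N^2\bar u^{1-2\alpha}),&\alpha>1/2.
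\end{cases}
$$
This proves $I(h_*)\asymp M$ for $\alpha<1/2$, and for $\alpha=1/2$ with $m\le N$. For $\alpha=1/2$ with $m>N$, use $\sqrt n\lesssim1/(Nh_*)\lesssim n$. For $\alpha>1/2$ we have $h_*\ge(nN^2)^{-1/2}$, so $N^2\bar h_*^{1-2\alpha}\ge nN^2h_*^2M\ge M$. Both inequalities are equalities if $M<M_0$, which proves the claim.

(b) The first claim follows from $I\ge1$. Since $2^{-J}\ge h_*/2$, part (a) gives
$$
v_j\lesssim2^{-(1-\alpha)q}v_{j+q},\qquad v_J\lesssim(h_*M)^{-1}=nh_*^{2\alpha}\le nR^2 .
$$
For $\alpha<1$, the $v_j$ with $j\le J$ are thus dominated by a geometric sequence. For $\alpha=1$, the formula for $I$ gives $v_j\lesssim2^{j-J}v_J+N^{-2}$. In both cases we obtain the bound on $\sum\sigma_j$, as well as $\sum_{j\le J}\sigma_j^2\lesssim nR^2$.

Finally, $\sigma_q^2\sigma_j^2\le\sigma_j^2+2^{-2\alpha j}v_q+v_qv_j$ and $v_qv_j\le2^qv_j\lesssim2^{\alpha q}v_{j+q}$. Sum over $j\le J-q$. ∎

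**Lemma S.3.** *Suppose that $\mathbb E(\hat V_l\mid X,t_l)=V(t_l)$ and*
$$
\mathbb E\|V(t)\|^4\lesssim1,\qquad\mathbb E\|V(s)-V(t)\|^4\lesssim|s-t|^{4\alpha},\qquad\mathbb E\{\|\hat V_l-V(t_l)\|^4\mid t_l\}\lesssim m^{-2}.
$$
*Then $\mathbb E_X\hat D_jV=D_jV$. Uniformly in $s$, the random variable $\mathbb E_X\|\hat D_jV(s)\|^2$ has $L^2(\mathbb P)$ norm $\lesssim\sigma_j^2$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, the function $w_j(\cdot,t')$ is constant on the support of $D_j(s,\cdot)$, so $\int D_j(s,t)w_j(t,t')dt=0$. Together with $\int w_j(t,t')dt'=1$, this gives unbiasedness.

Let $\xi$ be one summand of (4). Given $X$, summands with no common visit are independent. Given either visit, $\xi$ vanishes unless the other falls in a set of length at most $r_j$. Applying Cauchy–Schwarz to the terms that share one visit gives
$$
\mathbb E_X\|\hat D_jV(s)\|^2\le\|D_jV(s)\|^2+\Big(\frac{2r_j}{N'}+\frac1{N'^2}\Big)\mathbb E_X\|\xi\|^2 .
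$$
The first term has $L^2(\mathbb P)$ norm $\lesssim2^{-2\alpha j}$.

Given the two times, $(\mathbb E\|\hat V_l-\hat V_{l'}\|^4)^{1/2}\lesssim1/g(\rho_j)$. By Minkowski's inequality, the norm of the second term is at most a constant times
$$
\frac{r_j}N\iint D_j(s,t)^2\frac{w_j(t,t')^2}{g\{\rho_j(t,t')\}}dt\,dt'=\frac{r_j2^{j-1}}{NA_j}.
$$
Here $A_j\asymp\int_0^{r_j}g(r\vee2^{-j})dr$. If $2^{-j}\le1/N$, the last display is of order $v_j$. Otherwise it is $\lesssim2^jN^{-1}(m^{-1}+2^{-2\alpha j})\le\sigma_j^2$. ∎

**Lemma S.4.** *The following hold with absolute constants.*

*(a) Let $Z_1,\dots,Z_q$ be i.i.d. with mean $u\in[-1,1]$ and variance $v$, where $q\ge4d-3$. Then $\mathbb E\hat H_d=H_d(u)$ and*
$$
\mathbb E\hat H_d^2\le\min\big\{e^{cd^2v/q},\ (1\vee v)^{4d}e^{cd^2/q}\big\}.
$$

*(b) Let $0<|a|\le1$, let $\xi$ be random with $|a+\xi|\le1$, and put $\tau=(\mathbb E|\xi|^3)^{1/3}$. Then*
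$$
\big|H_{d_2}\{\mathbb EH_{d_1}(a+\xi)\}-\operatorname{sign}a\big|\lesssim\min\Big\{1,\frac{(d_1d_2)^{-3}+\tau^3}{|a|^3}\Big\}.
$$

*Proof.* On $[-2,2]$ we have $0\le\psi_d(u)\le\min(d^4,u^{-4})$, and $\psi_d\gtrsim d^4$ on $[-1/d,1/d]$. Hence $\int_0^1\psi_d\asymp d^3$. So $H_d$ is odd and increasing, $H_d(1)=1$, and $|H_d|\lesssim1$ and $H_d'\lesssim d$ on $[-2,2]$. For $0<u\le1$,
$$
H_d(u)\gtrsim\min(1,du),\qquad1-H_d(u)\lesssim(1-u)(du)^{-3}.\tag{S.1}
$$

(a) Bernstein's bound for a polynomial off an interval gives $|H_d(u+w)|\lesssim e^{O(d|w|)}$ for complex $|w|\le1/2$. Cauchy's estimate with radius $r/(8d)$ then gives $|H_d^{(r)}(u)|\le(c'd)^r$ for $1\le r\le4d$. Expanding $\hat H_d$ in the orthogonal products of the variables $Z_b-u$ gives mean $H_d(u)$ and
$$
\mathbb E\hat H_d^2=\sum_{r\le4d-3}\frac{H_d^{(r)}(u)^2v^r}{(r!)^2\binom qr}\le\sum_{r\le4d}\frac{(cd^2v/q)^r}{r!}.
$$
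Here we used $r!\binom qr\ge(q/e)^r$. Both bounds follow.

(b) The left side is at most 2. By symmetry we may assume $a>0$ and $a\ge c_1\tau$, with $c_1$ a large constant. Put $\mu=\mathbb EH_{d_1}(a+\xi)\le1$.

If $d_1a\le1$, then $\mu\ge H_{d_1}(a)-O(d_1\tau)\gtrsim d_1a$. By (S.1), $1-H_{d_2}(\mu)\lesssim(d_1d_2a)^{-3}$.

If $d_1a>1$, use $\mathbb P(|\xi|>a/2)\le8(\tau/a)^3$ and (S.1) at $a/2$. They give $\mu\gtrsim1$ and $1-\mu\lesssim(d_1a)^{-3}+(\tau/a)^3$. Applying (S.1) again gives $1-H_{d_2}(\mu)\lesssim d_2^{-3}(1-\mu)$, as required. ∎

### S.2 Proof of Theorem 1

It suffices to show
$$
\mathbb E\|(\hat C-C)\phi_k\|\lesssim R,\qquad\mathbb E\|\hat C-C\|^2\lesssim R.\tag{S.2}
$$
Indeed, the event $\|\hat C-C\|>\gamma/3$ then has probability $\lesssim R$, and the losses are bounded. Off this event, Weyl's inequality puts the $k$th eigenvalue of $\hat C$ within $\gamma/3$ of $\lambda_k$, and the rest of the spectrum at distance at least $2\gamma/3$ from $\lambda_k$. Expanding $\phi_k$ in an eigenbasis of $\hat C$ bounds both losses by a constant times $\|(\hat C-\lambda_k)\phi_k\|=\|(\hat C-C)\phi_k\|$.

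We will also use
$$
m_*<n^{\alpha/10}\quad\Longrightarrow\quad R\ge n^{-1/10}\ \text{ and }\ 2^J\le2n^{1/10}.\tag{S.3}
$$

#### The case $K<1/\eta$

*Single visits.* Derriennic (1981, Theorem III.3) computed the spectrum of the Bernstein–Durrmeyer operator. In our notation, for $f\in L^2$ and $r\le m-1$,
$$
\frac1m\sum_b\mathbb Ef(U_{(b)})\,\mathbb Ee_r(U_{(b)})=\beta_r\langle f,e_r\rangle .
$$
Taking $f=Q(t_l)$ shows that $\hat Y_l$ is conditionally unbiased. Taking $f=e_{r'}$ and applying Bessel's inequality in $\mathbb R^m$ gives
$$
\|\hat Y_l-Y(t_l)\|^2\le\frac1{m\beta_p}\sum_b\{x_{l(b)}-\mathbb E(x_{l(b)}\mid X,t_l)\}^2 .
$$
The function $Q(t_l)$ is $B$-Lipschitz, and uniform order statistics have fourth central moments $O(m^{-2})$. Thus Lemma S.3 applies to $\beta_p^{1/2}Y$. For $r\le m/2$ we have $\beta_r^{-1}\le e^{4r^2/m}$, so $\beta_p^{-1}\le n^\eta$.

The Legendre identity
$$
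\sum_rr(r+1)\langle Q(t),e_r\rangle^2=\int u(1-u)\{\partial_uQ(t,u)\}^2du
$$
gives $\|Q(t)-\Pi_rQ(t)\|\le B/(r+1)$.

*Bias.* Let $C_Y$ be the auto-covariance of $Y$. By orthogonality, $C-C_Y$ is the auto-covariance of $Q-Y$. Hence $\|C-C_Y\|\lesssim(p+1)^{-2}\asymp1/m_*$. Also
$$
\mathbb E\hat C=\sum_{j+q\le J}D_jC_YD_q,\qquad\|D_jC_YD_q\|\lesssim2^{-\alpha(j+q)} .
$$
The function $\phi_k=C\phi_k/\lambda_k$ is $\alpha$-Hölder with constant at most $B/\gamma$, so $\|D_q\phi_k\|\lesssim2^{-\alpha q}$. Summing over $j+q>J$ gives
$$
\|(\mathbb E\hat C-C)\phi_k\|\lesssim R,\qquad\|\mathbb E\hat C-C\|^2\lesssim R^2+(J+1)2^{-2\alpha J}\lesssim R .
$$

*Variance.* Put $G_{jq}=D_j(\hat C-\mathbb E\hat C)D_q$, which vanishes for $j+q>J$. Conditional independence of the groups, Cauchy–Schwarz and Lemma S.3 give
$$
\mathbb E\|G_{jq}\|^2\lesssim n^{2\eta-1}\sigma_j^2\sigma_q^2 .
$$
If $m_*<n^{\alpha/10}$, these terms sum to $O(n^{2\eta-1}4^J)=O(R^2)$ by (S.3), and (S.2) follows.

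Otherwise $m\gtrsim n^{\alpha/20}$. Split $Y$ and $\hat Y_l$ into Legendre degrees at most $\sqrt m/2$ and the remaining degrees. The inner products defining $\hat C$ split accordingly. For the low part $\beta_r^{-1}\le e$, so the factor $n^{2\eta}$ is absent.

The high part $\hat Y_l^{\rm hi}$ satisfies $\mathbb E(\|\hat Y_l^{\rm hi}\|^4\mid t_l)\lesssim n^{2\eta}m^{-2}$, since its conditional mean has norm $O(m^{-1/2})$. As $|D_q|\le2^q$ and $w_q\le2^q$,
$$
\big(\mathbb E\|\hat D_qY^{\rm hi}(t)\|^4\big)^{1/2}\lesssim n^\eta16^q/m\le n^\eta\sigma_q^2\,64^q/m .
$$
The same holds for $\tilde D_q$. Use $\min(1,y)\le y^{\alpha/12}$ and take $\eta\le\alpha^2/480$. Then
$$
\mathbb E\|G_{jq}\|^2\lesssim n^{-1}\sigma_j^2\sigma_q^2\{1+n^{2\eta}\min(1,64^q/m)\}\lesssim n^{-1}\sigma_j^2\sigma_q^2\,2^{\alpha q/2}.
$$
By Lemma S.2(b), $\sum_j\mathbb E\|G_{jq}\|^2\lesssim2^{3\alpha q/2}R^2$. Therefore
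$$
\mathbb E\|(\hat C-\mathbb E\hat C)\phi_k\|\lesssim R\sum_q2^{3\alpha q/4}2^{-\alpha q}\lesssim R .
$$
By symmetry, for the squared norm it suffices to sum over $q\le J/2$. This gives $\mathbb E\|\hat C-\mathbb E\hat C\|^2\lesssim2^{3\alpha J/4}R^2\lesssim R$, and (S.2) follows.

#### The case $K\ge1/\eta$

We show that, uniformly in $s,t$ and for both choices of $X^\circ$,
$$
|\mathbb E(\hat\Gamma-\Gamma)|\lesssim R,\qquad\mathbb E\hat\Gamma^2\lesssim nR^2.\tag{S.4}
$$
Proposition 1 and independence of the pairs then give $\mathbb E\|\hat C-C\|^2\lesssim R^2$, which implies (S.2).

The substitution $x=Q(s,u)$ and Assumption 1 give
$$
\int|F(s,x)-F(t,x)|^4dx\le B^5d_{W,4}^4\{X(s),X(t)\}.\tag{S.5}
$$
In particular, Lemma S.3 applies to $V=F$.

*Step 1: the probability of enough visits.* In this step no constant depends on $\eta$. Put $\nu'=N'h\asymp\nu$, and note that $K'\le2\eta K$ and $K'\le N'$. If $K'\le\nu'/2$, Chernoff's bound gives $\pi_0\ge1-e^{-1/4}$.

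Otherwise $\nu\lesssim\eta K$, and Lemma S.1 gives $K\lesssim L$ for small $\eta$. Since $h\le1/2$,
$$
\pi_0\ge\binom{N'}{K'}h^{K'}(1-h)^{N'}\ge(\nu'/K')^{K'}e^{-4K'} .
$$
Hence $-\log\pi_0\lesssim\eta K(1+\ell)\lesssim\eta L$. In both cases $\pi_0^{-2}\lesssim n^{O(\eta)}$.

*Step 2: the nested statistic.* Condition on the trajectories and on $\mathcal E$. The matched visit times are independent and uniform in their cells, so $Z_1,\dots,Z_{K'}$ are i.i.d. Apply Lemma S.4(a) given the times. The $Z_l$ have second moment at most $\exp\{O(1\vee L/K)\}$ and mean
$$
\mu=\mathbb E_XH_{d_1}\{F(s',x)-F^\circ(t',y)\}\in[-1,1],
$$
where $s',t'$ are independent and uniform in the cells of $s,t$.

Apply the lemma again to the $Z_l$. The conditional mean of $\tilde S$ is $\bar S=H_{d_2}(\mu)\in[-1,1]$. We have $d_2\le\eta K$ and $d_2^2/K'\le1+\eta L$. Using the first bound of the lemma if $K>L$ and the second if $K\le L$, we obtain
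$$
\mathbb E_X(\tilde S^2\mid\mathcal E)\lesssim n^{O(\eta)}.
$$

Let $\tau_1(x)=\{\mathbb E_X|F(s',x)-F(s,x)|^3\}^{1/3}$, and define $\tau_2(y)$ in the same way for $F^\circ$ at $t$. Lemma S.4(b) gives
$$
|a|\,|\bar S-\operatorname{sign}a|\lesssim\sum_{\tau\in\{\omega^{-1},\,\tau_1(x),\,\tau_2(y)\}}|a|\min(1,\tau^3/|a|^3).
$$
Integrate each term first over a variable on which its $\tau$ does not depend. The lower density bound shows that this integral is at most $B\int_{\mathbb R}|u|\min(1,\tau^3/|u|^3)du=3B\tau^2$. By (S.5), $\mathbb E\int(\tau_1^2+\tau_2^2)\lesssim h^{2\alpha}\le\omega^{-2}$. Thus
$$
\mathbb E\iint|a|\,|\bar S-\operatorname{sign}a|\lesssim\omega^{-2}.\tag{S.6}
$$

*Step 3: the pilot.* Suppose $m_*\ge n^{\alpha/10}$, and put $\varrho^4=\mathbb E\iint|\check a-a|^4$. The distance from a fixed time to its $q$th nearest visit in a group has fourth moment $O\{(q/N)^4\}$. Using (S.5) and conditional independence of the draws,
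$$
\varrho\lesssim\omega^{-1}(1+1/\nu)^\alpha+\{m(1+\nu)\}^{-1/2}.
$$
Lemma S.1 gives $1+1/\nu\le e^\ell\le n^{O(\eta)}$ and $\omega^2\le mKL\lesssim mL^2(1+\nu)$. For small $\eta$, therefore,
$$
\varrho\lesssim\omega^{-1}Ln^{O(\eta)}\lesssim\omega^{-7/8},\qquad N=\nu\omega^{1/\alpha}\ge n^{1/20-O(\eta)}\gtrsim L .
$$
If $|\check a|>\Delta$ and $\check S\ne\operatorname{sign}a$, then $|\check a-a|\ge\max(|a|,\Delta)$. Hence
$$
\mathbb E\iint|a|\,\mathbf 1(|\check a|>\Delta)\,|\check S-\operatorname{sign}a|\le2\varrho^4/\Delta^3\lesssim\omega^{-2}.\tag{S.7}
$$
Separating the cases $|a|\le2\Delta$ and $|a|>2\Delta$ also gives
$$
\mathbb E\iint\mathbf 1(|\check a|\le\Delta)\le4B\Delta+\varrho^4/\Delta^4\lesssim\omega^{-1/2}.\tag{S.8}
$$

*Step 4: conclusion.* Given the trajectories and the pilot, $\hat S$ has mean $\bar S$ if $|\check a|\le\Delta$, and equals $\check S$ otherwise. In particular $|\mathbb E_X\hat S|\le1$. Since $\hat a$ and $\hat S$ are independent given the trajectories,
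$$
\mathbb E_X\hat\Gamma-\Gamma=\iint(\mathbb E_X\hat a-a)\,\mathbb E_X\hat S+\iint a\,(\mathbb E_X\hat S-\operatorname{sign}a).
$$
The first term has expected absolute value $O(2^{-\alpha J})$ by (S.5). The second has expected absolute value $O(\omega^{-2})$ by (S.6) and, when $\Delta<\infty$, (S.7). This proves the first part of (S.4).

Next, $\mathbb E_X\hat\Gamma^2\le(\mathbb E_X\iint\hat a^2)(\mathbb E_X\iint\hat S^2)$. By Lemma S.3, the first factor has $L^2(\mathbb P)$ norm $\lesssim(\sum_{j\le J}\sigma_j)^2$. By Steps 1 and 2, the second factor is at most a constant times
$$
1+n^{O(\eta)}\,\mathbb E_X\iint\mathbf 1(|\check a|\le\Delta).
$$
If $m_*\ge n^{\alpha/10}$, this has $L^2(\mathbb P)$ norm $\lesssim1+n^{O(\eta)}\omega^{-1/4}\lesssim1$, by (S.8) and because the integral is at most 1. Lemma S.2(b) and $N\gtrsim L$ then give $\mathbb E\hat\Gamma^2\lesssim nR^2$. If $m_*<n^{\alpha/10}$, then $\mathbb E\hat\Gamma^2\lesssim2^Jn^{O(\eta)}\lesssim nR^2$ by (S.3). ∎

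### S.3 Proofs of Theorem 2 and Proposition 2

The upper bound is Theorem 1. We bound the risk below by each term of $R$, using the methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Notation introduced in each construction is local to it.

#### The term $1/m_*$

*Two priors.* Let $A$ be a large constant, $d=\lceil A\omega\rceil$ and $\delta=1/(72d)$. Below, $o(1)$ refers to $A\to\infty$, uniformly in $\omega\ge1$.

Let $k_d$ be the probability density on $[-\pi,\pi]$ proportional to $\{\sin(d\vartheta/2)/\sin(\vartheta/2)\}^6$. It is a trigonometric polynomial of degree $3(d-1)$. Therefore
$$
p_\pm(\vartheta)=k_d(\vartheta)\{1\pm\cos(6d\vartheta)\}
$$
are symmetric probability densities. Their difference has bounded Fourier coefficients, which vanish unless the frequency $r$ satisfies $3d<|r|<9d$.

Put $\theta=(\sin\vartheta)/12$. Since $k_d\lesssim d\min\{1,|d\vartheta|^{-6}\}$, we have $\mathbb E\theta^4\lesssim d^{-4}$ under both priors. By dominated convergence, as $d\to\infty$ the variable $\theta/\delta$ converges in law to the density proportional to $y^{-6}\sin^6(y/12)(1\pm\cos y)$. On $[0,1]$ the limiting characteristic function is
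$$
\varphi_\pm(u)=\varphi(u)\pm\tfrac12\varphi(1-u).
$$
Here $\varphi$ is the sixfold convolution of the indicator of $[-1/12,1/12]$, normalized by $\varphi(0)=1$. It is positive on $(-1/2,1/2)$ and zero elsewhere.

*The distributions.* Let $Q_\theta$ be the quantile function of the density with values $1+3\theta$, $1$, $1-3\theta$ on the three thirds of $[0,1]$. Let $w(u)=\sin\{(u-1/3)/\delta\}$ on the longest interval $[1/3,u_0]\subset[1/3,2/3]$ made of whole periods, and $w=0$ elsewhere. For a sign $\varsigma$, put
$$
Q_{\theta,\varsigma}(u)=Q_\theta(u)+\tfrac14\varsigma\delta\,w(u-\theta).
$$
On $[1/3+\theta,2/3+\theta]$ this is a function of $u-\theta$. So the corresponding density does not depend on $\theta$ in the middle third, and equals $1\pm3\theta$ in the outer thirds. It lies in $[3/4,4/3]$, and $Q_{\theta,\varsigma}(u)$ is 2-Lipschitz in $\theta$.

*The processes.* Divide the time interval $[0,1/2]$ into $\lceil(\sqrt A\,\omega)^{1/\alpha}\rceil$ cells of equal length $h$. For each subject draw a fair sign $\varsigma$ and, independently for each cell $c$, a variable $\theta_c$ from the chosen prior. Let $b(t)=|\sin(\pi t/h)|\mathbf 1(t\le1/2)$. Put $\theta(t)=b(t)\theta_c$ on cell $c$, and $\theta(t)=0$ for $t>1/2$.

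Let $X(t)$ be the equal mixture of two distributions. The first has quantile function $Q_{\theta(t),\varsigma}$ and is rescaled to $[0,1/2]$. The second has quantile function $u+\varsigma'u(1-u)/4$, with an independent fair sign $\varsigma'$, and is rescaled to $[1/2,1]$. Assumption 1 holds. Assumption 2 holds for large $A$, because
$$
\{\mathbb E|\theta(s)-\theta(t)|^4\}^{1/4}\lesssim d^{-1}\min(1,|s-t|/h)\lesssim A^{-1/2}|s-t|^\alpha .
$$

*Separation of the eigenfunctions.* We have $8C_\pm=1/480+G_\pm$, where $G_\pm$ is the auto-covariance of $Q_{\theta(t),\varsigma}$ and $|G_\pm|\lesssim\delta^2$. In particular, Assumption 3 holds for large $A$.

If $s,t$ are not in a common cell, then $\theta(s)$ and $\theta(t)$ are independent and symmetric. Therefore
$$
\begin{aligned}
G_\pm(s,t)&=\frac{\delta^2}{16}\,\mathbb E\int w\{u-\theta(s)\}\,w\{u-\theta(t)\}\,du\\
&=\frac{\delta^2}{96}\,\mathbb E\cos\{\theta(s)/\delta\}\ \mathbb E\cos\{\theta(t)/\delta\}+O(\delta^3).
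\end{aligned}
$$
We used $\int w(u-\theta)w(u-\theta')du=\frac16\cos\{(\theta-\theta')/\delta\}+O(\delta+|\theta-\theta'|)$.

Pairs $(s,t)$ in a common cell have area at most $h$, and characteristic functions converge uniformly on $[0,1]$. Hence, in Hilbert–Schmidt norm,
$$
G_\pm=\frac{\delta^2}{96}\{\chi_\pm\otimes\chi_\pm+o(1)\},\qquad\chi_\pm=\varphi_\pm\circ b .
$$
Here $\chi_\pm=1$ on $[1/2,1]$ and $\int_0^{1/2}\chi_\pm=x_0\pm x_1$, where
$$
x_0=\tfrac12\int_0^1\varphi(\sin\pi u)\,du>0,\qquad x_1=\tfrac14\int_0^1\varphi(1-\sin\pi u)\,du>0 .
$$
First-order perturbation of the constant kernel gives leading eigenfunctions
$$
\phi_\pm=1+480\,(G_\pm1-\langle G_\pm1,1\rangle)+O(\delta^4).
$$
Consequently
$$
\int\operatorname{sign}(t-1/2)\,\phi_\pm(t)\,dt=5\delta^2\{1/4-(x_0\pm x_1)^2+o(1)\}.
$$
For large $A$ it follows that $\operatorname{dist}(\phi_+,\phi_-)\ge10x_0x_1\delta^2$.

*Closeness of the data laws.* Reveal the visit times, the signs and the mixture component of each draw. Their law is the same under both priors. Given these variables, the data from different subjects and cells are independent.

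Consider a cell containing $q$ visits of a subject. A sufficient statistic $\mathbf x$ for $\vartheta$ records the third in which each draw from the first component falls. Its probability $P_\vartheta(\mathbf x)$ is a product of at most $qm$ factors, each equal to $1/3$ or $1/3\pm b(t_l)(\sin\vartheta)/12$. It is thus a trigonometric polynomial of degree at most $qm$. The two mixtures coincide if $qm\le3d$. Carrying out the construction with $\omega$ replaced by $qm$ proves Proposition 2.

Now let $qm>3d$. For real $|y|\le1$, the number $\zeta=b(t_l)\sin(\vartheta+\mathrm iy)/12$ has $|\mathrm{Re}\,\zeta|\le1/6$ and $|\mathrm{Im}\,\zeta|\le|y|/10$. So $|1/3+\zeta|+1/3+|1/3-\zeta|\le1+y^2$, and
$$
\sum_{\mathbf x}|P_{\vartheta+\mathrm iy}(\mathbf x)|\le e^{qmy^2}.
$$
Shift the contour of integration by $|y|=d/(qm)$. At each frequency $|r|>3d$, the absolute Fourier coefficients of the functions $P_\vartheta(\mathbf x)$ then sum over $\mathbf x$ to at most $e^{-2d^2/(qm)}$. The total variation distance for the cell is therefore $\lesssim d\,e^{-2d^2/(qm)}$.

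Suppose $q\le AK$. If $mK\le L$, then $qm\le A\omega\le d$ and the distance is zero. Otherwise $d^2/(qm)\ge AL$ and the distance is $\lesssim dn^{-2A}$.

The event $q>AK$ is impossible if $K=N$. If $K<N$, use $Nh\le\nu$ and Lemma S.1 to get
$$
\mathbb P(q>AK)\le e^{-AK\ell}\,\mathbb Ee^{\ell q}\le n^{-A}\exp\{\nu(e^\ell-1)\}=n^{1-A}.
$$
The total variation distance between the full data laws is thus $\lesssim(n/h)(dn^{-2A}+n^{1-A})$.

We may assume $m_*\le\sqrt n$, since otherwise $1/m_*$ is dominated by $n^{-1/2}$. Then $d/h\lesssim(An)^{1+1/\alpha}$. For a sufficiently large fixed $A$, the distance is below $1/2$ for all $n\ge3$. Le Cam's bound gives $\mathcal R\gtrsim\delta^2\asymp1/m_*$.

#### The terms $n^{-1/2}$ and $\epsilon$

*A scalar submodel.* Let $\varsigma$ be a fair sign and put
$$
Q(t,u)=u+\tfrac14\varsigma\{1+f(t)+W(t)\}\,u(1-u).
$$
Here $f$ is deterministic with $\int f=0$, and $W$ is an independent centered process whose law does not depend on $f$. Both have supremum norm and $\alpha$-Hölder seminorm at most a small constant $c_0$. Then
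$$
480\,C=(1+f)\otimes(1+f)+C_W,\qquad\|C_W\|\le c_0^2,
$$
and the law belongs to $\mathcal P_1$. The density of $X(t)$ is bounded below and is a smooth function of $f(t)+W(t)$. Changing this value by $y$ changes the law of the $m$ draws by $O(my^2)$ in squared Hellinger distance.

Let $(\lambda,\phi)$ be the leading eigenpair of $480\,C$, with $\phi$ near 1. The function $\bar\phi=\phi-C_W\phi/\lambda$ is a multiple of $1+f$. So $1+f=\bar\phi/\int\bar\phi$, where $\int\bar\phi\ge1/2$. For two choices $f$ and $\tilde f$,
$$
\|f-\tilde f\|\lesssim\|\phi-\tilde\phi\|+c_0^2|\lambda-\tilde\lambda|\lesssim\|\phi-\tilde\phi\|+c_0^2\|f-\tilde f\| .
$$
For small $c_0$ we obtain $\operatorname{dist}(\phi,\tilde\phi)\gtrsim\|f-\tilde f\|$. It therefore suffices to bound the risk for $f$.

Below, the variables $\zeta$ and $\zeta_{rb}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. The square root of this density is Lipschitz, so a shift by $y$ costs $O(y^2)$ in squared Hellinger distance. Take $W=c\zeta\cos2\pi t$ and $f\in\{0,\,c'n^{-1/2}\cos2\pi t\}$, with $c$ and $c'/c$ small. Le Cam's bound gives $\mathcal R\gtrsim n^{-1/2}$, even if the trajectories are fully observed.

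*Perturbations and noise.* Let $\psi$ be piecewise linear with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. It is orthogonal to affine functions, so the functions $\psi(2^jt-b)$ with even $j$ are mutually orthogonal. For a finite set $\mathcal J$ of even nonnegative integers, take
$$
f=\theta\sum_{j\in\mathcal J}\sum_{b=0}^{2^j-1}\tau_{jb}\,\psi(2^jt-b),\qquad\tau_{jb}\in\{0,1\}.
$$
These functions are admissible if $\theta\sum_{j\in\mathcal J}2^{\alpha j}$ is small.

With $\Lambda(u)=(1-|u|)_+$ and $r$ ranging over the powers of two not exceeding $1/N$, let
$$
W(t)=c\sum_ra_r\sum_{b\in\mathbb Z}\zeta_{rb}\Lambda(t/r-b),\qquad
a_r=\begin{cases}r^\alpha,&\alpha<1,\\ r(Nr)^{1/4},&\alpha=1.\end{cases}
$$
This is admissible for small $c$, because $\sum_ra_r\min(1,y/r)\lesssim y^\alpha$. We call $\Lambda(t/r-b)$ a tent of mesh $r$.

*The cost of changing one coefficient.* Changing one $\tau_{jb}$ from 0 to 1 adds a function $f_1$ supported on an interval of length $h=2^{-j}$. Let $\mathsf H^2$ be the squared Hellinger distance between the resulting laws for one subject. We claim
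$$
\mathsf H^2\lesssim\theta^2hI(h)\qquad\text{if }m\le N^{2\alpha}\text{ or }h\le1/N.\tag{S.9}
$$

Condition on the visit times and on $\varsigma$. Revealing $W$ bounds the conditional squared distance by $O(m\theta^2)$ for each visit in the support of $f_1$. This proves (S.9) when $m\le N^{2\alpha}$, since then $I=Nm$.

Let $h\le1/N$. Suppose a combination $\sum u_{rb}\Lambda(t/r-b)$ agrees with $f_1$ at every visit. Adding $f_1$ then has the same effect on the data as shifting the $\zeta_{rb}$. The conditional squared distance is thus $O(\sum u_{rb}^2/a_r^2)$.

Fix a visit $t_l$ in the support of $f_1$. Let $r_1\le r_2$ be its distances to the two nearest other visits, and put $\bar r_i=(r_i\vee h)\wedge N^{-1}$.

- If $\bar r_1=h$, use $f_1$ itself, which is a combination of three tents of mesh $h/4$.
- If $\bar r_1>h$, then $t_l$ is the only visit in the support. Use one tent with mesh in $(\bar r_1/4,\bar r_1/2]$ and value at least $1/2$ at $t_l$. It vanishes at all other visits.

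In both cases the cost is $O(\theta^2/a_{\bar r_1}^2)$, which is $O(\theta^2\bar r_1^{-2\alpha})$ when $\alpha<1$.

For $\alpha=1$ we can achieve cost $O\{\theta^2\bar r_1^{-2}(N\bar r_2)^{-1/2}\}$. If $\bar r_2\le4\bar r_1$, this follows from the preceding bound. Otherwise $f_1$ vanishes at every visit except possibly $t_l$ and its nearest neighbor. The affine function interpolating $f_1$ at these two points has slope $O(\theta/\bar r_1)$. Expand it in tents of a single mesh in $(\bar r_2/8,\bar r_2/4]$, and keep the at most four tents that are nonzero at one of the two points. They vanish at all other visits and have coefficients $O(\theta\bar r_2/\bar r_1)$, which gives the stated cost.

Combining these bounds, the conditional squared distance is at most a constant times
$$
\theta^2\sum_{l:\,t_l\in\operatorname{supp}f_1}g(\bar r_1)\,(N\bar r_2)^{-1/2},
$$
where $\bar r_1,\bar r_2$ refer to visit $l$. Given $t_l$ and $r_1$, the variable $r_2$ is stochastically at least the distance from $t_l$ to the nearest of $N-2$ uniform points. So $(N\bar r_2)^{-1/2}$ has bounded conditional mean. Also $\mathbb P(r_1\le r\mid t_l)\le2Nr$ and $g$ is nonincreasing, so $\mathbb E\{g(\bar r_1)\mid t_l\}\lesssim I(h)/N$. The expected number of terms in the sum is $Nh$, and (S.9) follows.

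*Assouad's bound.* By orthogonality, and because $\sum_{j,b}2^{-j}=|\mathcal J|$,
$$
\|f-\tilde f\|\gtrsim\theta|\mathcal J|^{-1/2}\sum_{j,b}2^{-j}|\tau_{jb}-\tilde\tau_{jb}| .
$$
Hence $\mathcal R\gtrsim\theta|\mathcal J|^{1/2}$ whenever $n\mathsf H^2$ is small for every single change.

First take one level with $h\asymp h_*$, and let $\theta$ be a small multiple of $h_*^\alpha$. If $m>N^{2\alpha}$, then $M\asymp I(h_*)\ge N^{2\alpha+1}$, so we can choose $h\le1/N$. By (S.9) and Lemma S.2(a), $n\mathsf H^2\lesssim n\theta^2h_*M$ is small. Thus $\mathcal R\gtrsim(nM)^{-\alpha/(2\alpha+1)}$.

For $\alpha=1$, also take $\mathcal J=\{j\text{ even}:N\le2^j\le4N\sqrt n\}$, and let $\theta$ be a small multiple of $1/(N\sqrt n)$. Then $\theta\sum_{\mathcal J}2^j$ is small, $hI(h)\le2N^2$ at every level, and $|\mathcal J|\asymp L$. Thus $\mathcal R\gtrsim\{L/(nN^2)\}^{1/2}$. This completes the proof. ∎

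### S.4 Proofs of (1) and the corollaries

Let $N\asymp n^a$ and $m\asymp n^b$ with $a,b>0$. According as $b>2\alpha a$, $b=2\alpha a$ or $b<2\alpha a$, formula (2) gives $K\asymp1$, $K\asymp L/\log L$ or $K\asymp L/z$. This proves (1).

For Corollary 1, note that $m_*\le(Nm)^2$, and that $\epsilon\to0$ uniformly in $N,m$ as $n\to\infty$. If $m\to\infty$, then $m_*\to\infty$. If $m$ is bounded, then $z\lesssim L^2$, so $K\gtrsim\min(N,L/\log L)$. Passing to subsequences proves the equivalence. For fixed $N,m$ and large $n$, we have $K=N$ and $m_*=(Nm)^2$.

For Corollary 2(a), $M\asymp\min(m,n)^{1/2}$ and $K\asymp1$.

For (b), $M=N$, and $m_*\asymp(NL)^{2/3}$ when $N\ge L^2$. The term $(nN)^{-1/3}$ is dominated by $n^{-1/2}$ if $N\ge\sqrt n$, and by a multiple of $(NL)^{-2/3}$ otherwise. If $N<L^2$, then $\mathcal R\gtrsim L^{-4}$, which excludes the root-$n$ rate.

For (c), the root-$n$ rate is equivalent to $M\gtrsim\sqrt n$ and $m_*\gtrsim\sqrt n$. The first condition means $a+b\ge1/2$ and $4a+b\ge1$. By (1), the second means $b\ge1/2$ or $a+b\ge3/4$, which already implies $a+b\ge1/2$. ∎
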